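\documentclass[12pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm,graphicx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title[Nested Projection Methods]{Nested Projection Methods for Operator Learning and Optimal Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen Zappala's universal approximation theorem for continuous operators between Banach spaces to a basis theorem with an optimal rate. Given a separable Banach space $X$ and an infinite compact set $K\subset X$, we construct one sequence of ReLU networks with two hidden layers in which every continuous operator from $X$ to any Banach space has a unique expansion, uniformly convergent on all compact sets. The $n$-th partial sum interpolates the operator at $n$ points. Its error on $K$ is at most $C\omega(\varepsilon_{\lfloor n/6\rfloor}(K))$, where $C$ is absolute, $\omega$ is a concave modulus of continuity of the operator, and $\varepsilon_n(K)$ is the best covering radius of $K$ by $n$ points. Up to the constants $C$ and $6$, no $n$ functions and no $n$ samples do better. For expansions on $K$ alone, one hidden layer suffices. On the whole of an infinite dimensional space it never does, whatever the continuous activation.
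\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Operator learning seeks to approximate a continuous, usually nonlinear, map between infinite dimensional spaces by a model with finitely many parameters. Its theory goes back to Chen and Chen \cite{chen}. Many of its models, DeepONet \cite{DeepOnet} among them, describe the input by finitely many numbers, pass these through a neural network, and use the result as coordinates of the output.

Zappala \cite[Theorem 2.2 and Corollary 2.3]{Zap} proved that this scheme is universal for arbitrary Banach spaces. If $T:X\to Y$ is continuous, $K\subset X$ is compact and $\epsilon>0$, then
\begin{equation}\label{eq:source}
\|T(x)-\phi_m^{-1}f_{n,m}\phi_nP_n(x)\|<\epsilon\qquad(x\in K)
\end{equation}
for some Leray-Schauder projection $P_n$, some coordinate isomorphisms $\phi_n,\phi_m$, and some network $f_{n,m}$ with one hidden layer. All of these are chosen anew for each $T$, $K$ and $\epsilon$. The theorem gives no rate, and the choice of the points that define $P_n$ is singled out in \cite{Zap} as a difficulty.

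The result has since been extended in several directions. Oliveira and Pestov \cite{OP} showed that the encoder can be linear, on any locally convex space; see also \cite{Ism,ZapTVS}. G\"odeke and Fernsel \cite{GF} obtained one sequence of models converging to $T$ on all compact sets, for spaces with an encoder-decoder approximation property. Liu and Shen \cite{LS} obtained fixed encoders and decoders from frame-like decompositions, and error bounds in terms of widths, under approximation hypotheses on the spaces. In these results the network in the middle of the model is still chosen for the given operator and the given accuracy.

A classical projection method offers more. It has a basis which is fixed in advance, its accuracy is improved by adding terms without changing the earlier ones, and its truncations are nearly best possible. We show that operator learning admits such a method on every separable Banach space $X$, even when $X$ itself has no basis and fails the approximation property. Given an infinite compact $K\subset X$, our main result, Theorem~\ref{thm:main}, provides points $w_n\in X$ and networks $G_n:X\to\R$, with linear encoders and two hidden layers, such that
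\begin{equation}\label{eq:intro}
T=\sum_{n=1}^\infty G_n\,y_n,\qquad y_n=T(w_n)-\sum_{k<n}G_k(w_n)\,y_k,
\end{equation}
for every Banach space $Y$ and every continuous $T:X\to Y$. The expansion is unique and converges uniformly on every compact subset of $X$. If $\omega$ is a concave modulus of continuity of $T$ on $K$, then for all $n\geq6$
\[
\sup_{x\in K}\Big\|T(x)-\sum_{k\le n}G_k(x)y_k\Big\|\le C\,\omega\big(\varepsilon_{\lfloor n/6\rfloor}(K)\big).
\]
Here $C$ is an absolute constant, and $\varepsilon_n(K)$ is the smallest radius of $n$ closed balls centered in $K$ that cover $K$. Every $n$-dimensional space of functions, and every method using $n$ samples, has worst case error at least $\frac12\omega(\varepsilon_n(K))$. One basis is therefore optimal, up to the constants $C$ and $6$, for all $n$ and all $\omega$ at once.

If convergence is required only on $K$, as in \eqref{eq:source}, then $X$ may be arbitrary and one hidden layer suffices (Theorem~\ref{thm:compact}). On the whole of an infinite dimensional space the second hidden layer is necessary (Theorem~\ref{thm:shallow}). Table~\ref{tab:models} compares these results with the closest earlier ones.

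\begin{table}[ht]
\resizebox{\textwidth}{!}{\begin{tabular}{||c|c|c|c|c||}
\hline
Result & Domain & All compacts at once & Unique expansion & Rate\\
\hline
Leray-Schauder \cite{Zap} & Compact in Banach & $\times$ & $\times$ & $\times$\\
\hline
Linear encoders \cite{OP} & Compact in locally convex & $\times$ & $\times$ & $\times$\\
\hline
Encoder-decoder \cite{GF} & Metric+ & $\checkmark$ & $\times$ & $\times$\\
\hline
Stable recovery \cite{LS} & Banach+ & $\checkmark$ & $\times$ & Via widths\\
\hline
ReLU basis \cite{GBR} & $[0,1]$ & -- & $\checkmark$ & $1/n$ (Lipschitz)\\
\hline
Theorem~\ref{thm:compact} & Compact in Banach & -- & $\checkmark$ & Optimal\\
\hline
Theorem~\ref{thm:main} & Separable Banach & $\checkmark$ & $\checkmark$ & Optimal on $K$\\
\hline
\end{tabular}}
\caption{Approximation results related to the present work. A ``+'' indicates approximation hypotheses on the spaces, and ``--'' indicates a basis on one compact domain.}\label{tab:models}
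\end{table}

Bases made of networks have been studied in finite dimension. Ganesh, Bose and Rajagopalan \cite{GBR} treat $C[0,1]$, with single neurons as basis elements, and \cite{SV,KLSV} treat Lebesgue spaces on cubes. It is classical that $C(K)$ has an interpolating basis for every compact metric space $K$; see \cite{Sem} for the work of Vaher, Bessaga and Gurarii, and \cite{MP} for nested partitions of unity. Some basis of networks on $K$ then follows by a small perturbation \cite[Proposition 1.a.9]{LT}. Our contribution lies in the rate, which such a perturbation does not preserve, and in the passage to the whole space. Nested interpolating partitions of unity with control at every scale were constructed by Auscher and Hyt\"onen \cite{AH} on doubling spaces. Typical input sets of operator learning, such as Sobolev balls in $L^p$, are not doubling, and our construction needs no geometric assumption.

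Several ideas in the proofs are borrowed. Points are grouped into levels and attached to earlier points as in hierarchical clustering \cite{DL}. Averaging a local maximum and a local minimum is the rule behind the harmonious extensions of Le Gruyer and Archer \cite{LA}. The device that turns weak convergence into norm convergence comes from Kadec's renorming theorem; see \cite{DJ}. We also stress that our rates count terms and samples. We give no bound on the number of neurons inside each $G_n$.

The sections are arranged as follows. Section~\ref{sec:nested} constructs nested projections of Leray-Schauder type. Section~\ref{sec:compact} replaces them by networks with one hidden layer while keeping the rate. Section~\ref{sec:global} proves the main theorem, and Section~\ref{sec:optimal} shows that its rate, its depth and its assumptions on the space and the encoders are sharp. Section~\ref{sec:Lp} applies it to $L^p$ spaces, and Section~\ref{sec:future} lists some remaining questions.

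\section{Nested Nonlinear Projections for Operator Learning}\label{sec:nested}

All vector spaces are real, $Y$ denotes an arbitrary Banach space, and $B(x,r)$ is an open ball. A \emph{modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=\omega(0)=0$. A map $T$ has modulus $\omega$ if $\|T(x)-T(y)\|\le\omega(d(x,y))$ for all $x,y$. Every continuous map from a compact metric space to $Y$ has a modulus.

\begin{definition}\label{def:system}
An \emph{interpolation system} is a sequence of points $z_n$, called nodes, and of continuous real functions $g_n$, such that $g_n(z_n)=1$ and $g_n(z_l)=0$ for $l<n$. The coefficients and partial sums of a map $T$ with values in $Y$ are
\[
y_n=T(z_n)-\sum_{k<n}g_k(z_n)y_k,\qquad \I_nT=\sum_{k\le n}g_ky_k.
\]
\end{definition}

By triangularity, $\I_nT$ is the only $Y$-valued combination of $g_1,\ldots,g_n$ that agrees with $T$ at $z_1,\ldots,z_n$. The maps $\I_n$ are linear in $T$ and satisfy $\I_n\I_m=\I_{\min(n,m)}$. Evaluation at $z_1,z_2,\ldots$ shows that any pointwise convergent expansion of $T$ in the $g_n$ has coefficients $y_n$. Uniqueness is thus automatic, and only convergence has to be proved.

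We state the construction in a form that will be used twice. In this section we only need the case where $F=0$ and every $d_j$ is the metric of $A$.

\begin{hypothesis}\label{hyp:levels}
Let $A$ be a metric space with a dense sequence $(x_n)$ of distinct nodes. We are given numbers $r_j=6^{-j}r_0>0$, integers $1=N_0\le N_1\le\cdots$ tending to infinity, continuous pseudometrics $d_0\le d_1\le\cdots$ on $A$, and a continuous function $F:A\to\R$. With $D_j=\{x_1,\ldots,x_{N_j}\}$, we assume the following.
\begin{enumerate}
\item For every $j$ and every node $x$ there is $a\in D_j$ with $d_j(x,a)\le r_j$ and $F(a)\le F(x)+r_j$.
\item For every $j$, every node $x$ and every $a\in D_j$, we have $F(a)\le F(x)+d_{j+1}(x,a)+r_j$.
\item Any two distinct nodes have positive $d_j$-distance for some $j$.
\end{enumerate}
\end{hypothesis}

\begin{lemma}\label{lem:parents}
Under Hypothesis~\ref{hyp:levels} there are indices $a(n),b(n)<n$, for $n\ge2$, and an interpolation system $(x_n,u_n)$ on $A$ with $u_1=1$, whose coefficients are
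\begin{equation}\label{eq:coeff}
c_1(T)=T(x_1),\qquad c_n(T)=T(x_n)-\tfrac12\big(T(x_{a(n)})+T(x_{b(n)})\big).
\end{equation}
Writing $S_n$ for its partial sums, the following hold.
\begin{itemize}
\item[(i)] $S_nT=\sum_{i\le n}\psi_{n,i}T(x_i)$, where the $\psi_{n,i}$ are continuous and nonnegative, $\sum_i\psi_{n,i}=1$, and $\psi_{n,n}=u_n$.
\item[(ii)] If $n\ge N_j$ and $\psi_{n,i}(x)>0$, then $d_j(x,x_i)\le2r_j$ and $F(x_i)\le F(x)+2r_j$.
\item[(iii)] For all $k$ and $\eta>0$ there are $j$ and $\tau>0$ such that $d_j(x,y)<\tau$ implies $|u_k(x)-u_k(y)|\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: admissible parents.} Call $x,y\in D_j$ \emph{$j$-close} if $d_j(x,y)\le4r_j$. Put $\mathcal A_j(x)=\{x\}$ for $x\in D_j$, and for $x\in D_{j+1}\setminus D_j$ put
\[
\mathcal A_j(x)=\{a\in D_j:\ d_j(x,a)\le\tfrac53r_j,\ F(a)\le F(x)+\tfrac53r_j\}.
\]
This set is nonempty by (1). Let $x,y\in D_{j+1}$ be $(j+1)$-close, so that $d_j(x,y)\le d_{j+1}(x,y)\le\frac23r_j$. Then:
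\begin{itemize}
\item[(a)] every point of $\mathcal A_j(x)$ is $j$-close to every point of $\mathcal A_j(y)$;
\item[(b)] if $x$ and $y$ are not both in $D_j$, then $\mathcal A_j(x)\cap\mathcal A_j(y)\ne\emptyset$.
\end{itemize}
Claim (a) holds because $\frac53+\frac23+\frac53=4$. For (b), if $x\in D_j$ and $y\notin D_j$, then $x\in\mathcal A_j(y)$ by (2). If neither point is in $D_j$, we may assume $F(x)\le F(y)$, and then the point given by (1) for $x$ lies in both sets.

\emph{Step 2: choice of the parents.} Each $x_n\in D_{j+1}\setminus D_j$ will receive two parents $x_{a(n)},x_{b(n)}\in\mathcal A_j(x_n)$, possibly equal. We define $u_k$ on the nodes by the recursion $c_n(u_k)=\delta_{nk}$. Thus $u_k$ vanishes at $x_1,\ldots,x_{k-1}$, equals $1$ at $x_k$, and at each later node is the mean of its values at the parents. Its values on $D_j$ depend only on the parents of the nodes of $D_j$. Let
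\[
o_j(k)=\max\{|u_k(x)-u_k(y)|:\ x,y\in D_j\text{ are $j$-close}\}.
\]
By (a), $o_{j+1}(k)\le o_j(k)$ whenever $k\le N_j$, however the parents are chosen.

Suppose that the parents have been chosen on $D_J$, and let $k\le N_J$. By (3) there is $J'>J$ such that no two distinct points of $D_J$ are $J'$-close. Successively for $J\le j<J'$, give each $x\in D_{j+1}\setminus D_j$ as parents a maximizer and a minimizer of $u_k$ on $\mathcal A_j(x)$. We claim that
\begin{equation}\label{eq:halving}
o_{J'}(k)\le\tfrac12o_J(k).
\end{equation}
Let $x\ne y$ in $D_{J'}$ be $J'$-close, and let $j$ be least with $x,y\in D_{j+1}$. Then $J\le j<J'$, and $x,y$ are $(j+1)$-close. Write $M_x$ and $m_x$ for the maximum and minimum of $u_k$ on $\mathcal A_j(x)$, and similarly for $y$. We have $u_k(x)=\frac12(M_x+m_x)$, also when $x\in D_j$, and likewise for $y$. Hence
\[
u_k(x)-u_k(y)=\tfrac12(M_x-m_y)+\tfrac12(m_x-M_y).
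\]
The first bracket is at most $o_j(k)\le o_J(k)$ by (a), and the second is at most $0$ by (b). Exchanging $x$ and $y$ proves \eqref{eq:halving}.

Fix a sequence $(k_s)$ in which every positive integer occurs infinitely often. Starting at $J=0$, repeat this procedure, using $k=\min(k_s,N_J)$ at the $s$-th repetition and then replacing $J$ by $J'$. This defines all the parents. Each $k$ is treated infinitely often, so $o_j(k)\to0$ as $j\to\infty$.

\emph{Step 3: the partial sums on the nodes.} Start a random walk at a node $x$, and let it move to either parent with probability $\frac12$ until it lies in $\{x_1,\ldots,x_n\}$. Let $\psi_{n,i}(x)$ be the probability that it stops at $x_i$. The maps $\sum_{i\le n}\psi_{n,i}T(x_i)$ and $\sum_{k\le n}u_kc_k(T)$ have the same coefficients $c_l$, namely $c_l(T)$ for $l\le n$ and $0$ for $l>n$. They therefore agree on the nodes. Taking for $T$ the indicator of $x_i$ shows that $\psi_{n,i}$ is a linear combination of $u_1,\ldots,u_n$, and that $\psi_{n,n}=u_n$.

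Let $n\ge N_j$. Each step of the walk goes from $D_{l+1}\setminus D_l$ into $D_l$ for some $l\ge j$, and no $l$ occurs twice. Such a step has $d_j$-length at most $\frac53r_l$ and increases $F$ by at most $\frac53r_l$. Since $\frac53\sum_{l\ge j}r_l=2r_j$, property (ii) holds on the nodes.

\emph{Step 4: continuity.} Given $k$ and $\eta$, choose $j$ with $N_j\ge k$ and $o_j(k)\le\eta$. As $D_j$ is finite, there is $\tau>0$ such that any $a,b\in D_j$ with $d_j(a,b)<4r_j+\tau$ are $j$-close. For a node $x$, the value $u_k(x)=S_{N_j}u_k(x)$ is an average of values of $u_k$ at points of $D_j$ within $d_j$-distance $2r_j$ of $x$. This gives (iii) for nodes. Since the $d_j$ are continuous and the nodes are dense, each $u_k$, and hence each $\psi_{n,i}$, extends continuously to $A$. Properties (i)--(iii) pass to $A$ by continuity.
\end{proof}

For a dense sequence $(x_n)$ in an infinite compact metric space $K$, the \emph{fill distances}
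\[
h_n=\max_{x\in K}\min_{i\le n}d(x,x_i)
\]
are positive and decrease to zero.

\begin{theorem}\label{thm:metric}
Let $(x_n)$ be any dense sequence of distinct points in an infinite compact metric space $K$. There is an interpolation system $(x_n,u_n)$ satisfying \eqref{eq:coeff} and Lemma~\ref{lem:parents}(i) such that, for every $T:K\to Y$ with modulus $\omega$ and every $n$,
\[
\sup_{x\in K}\|T(x)-S_nT(x)\|\le\omega(12h_n).
\]
\end{theorem}

\begin{proof}
Hypothesis~\ref{hyp:levels} holds with $F=0$, $d_j=d$, $r_0=h_1$ and $N_j=\min\{n:h_n\le r_j\}$. Given $n$, choose $j$ with $N_j\le n<N_{j+1}$. Then $h_n>r_j/6$. By Lemma~\ref{lem:parents}, $S_nT(x)$ is a convex combination of values $T(x_i)$ with $d(x,x_i)\le2r_j<12h_n$.
\end{proof}

When $K$ lies in a Banach space, the maps $P_n(x)=\sum_i\psi_{n,i}(x)x_i$ are projections of Leray-Schauder type. They satisfy $\|x-P_n(x)\|\le12h_n$, and each is obtained from the previous one by adding a single term.

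\begin{remark}\label{rem:greedy}
Starting from any $x_1$, let $x_{n+1}$ be a point of $K$ farthest from $\{x_1,\ldots,x_n\}$, as in \cite{Gon}. The points $x_1,\ldots,x_{n+1}$ have mutual distances at least $h_n$, and in any cover of $K$ by $n$ balls two of them share a ball. Hence $\varepsilon_n(K)\le h_n\le2\varepsilon_n(K)$. In particular this \emph{farthest point sequence} is dense.
\end{remark}

\section{Neural Projections on Compact Sets}\label{sec:compact}

We now pass to networks whose inputs are linear measurements on a Banach space $X$. The following is assumed in this section and the next.

\begin{hypothesis}\label{hyp:net}
The activation $\sigma$ is either $\ReLU(t)=\max(t,0)$ or a nonpolynomial $C^1$ function. The measurements form a linear subspace $\Lambda\subset X^*$ such that $\|x\|=\sup\{\lambda(x):\lambda\in\Lambda,\ \|\lambda\|\le1\}$ for all $x\in X$. One may always take $\Lambda=X^*$.
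\end{hypothesis}

Let $\NN_1$ be the space of networks with one hidden layer, that is, the span of the functions $\sigma(\lambda(x)+b)$ with $\lambda\in\Lambda$ and $b\in\R$. It contains the constants, and its elements are Lipschitz on bounded sets. We write $\|f\|_{BL}=\max(\|f\|_\infty,\Lip f)$. Call a real function $f$ on a subset of $X$ \emph{$\Lambda$-uniformly continuous} if for each $\eta>0$ there is $E=(\lambda_1,\ldots,\lambda_m)\in\Lambda^m$ such that $\|E(x-y)\|_\infty<1$ implies $|f(x)-f(y)|\le\eta$. We collect some standard facts.

\begin{lemma}\label{lem:net}
Let $B\subset X$ be bounded and let $K\subset X$ be compact.
\begin{enumerate}
\item Every $\Lambda$-uniformly continuous function on $B$, and every continuous function on $K$, is a uniform limit of elements of $\NN_1$.
\item If $\theta:\R^m\to\R$ is smooth and $E\in\Lambda^m$, then $\theta\circ E$ is a limit of elements of $\NN_1$ in the norm $\|\cdot\|_{BL}$ on $K$.
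\end{enumerate}
On $K$, the approximants in both parts can be made to agree with the given function at finitely many prescribed points.
\end{lemma}

\begin{proof}
For (1), take $E$ for the given $\eta$, and finitely many $w_i\in B$ whose images form a $\frac12$-net of $E(B)$. Put $\mu_i(t)=\max(1-\|t-Ew_i\|_\infty,0)$. The function $\theta=\sum\mu_if(w_i)/\sum\mu_i$ is continuous on the compact set $\overline{E(B)}$, and $|\theta\circ E-f|\le\eta$ on $B$. Networks with a continuous nonpolynomial activation are uniformly dense in the continuous functions on compact subsets of $\R^m$ \cite[Theorem 3.1]{Pink}, so $\theta$ can be replaced by a network. A continuous $f$ on $K$ is $\Lambda$-uniformly continuous, since the open sets $\{|\lambda(x-y)|>1\}$ cover the compact set $\{(x,y):|f(x)-f(y)|\ge\eta\}$.

For (2), it suffices to approximate $\theta$ in Lipschitz norm on a cube. If $\sigma$ is $C^1$ and nonpolynomial, networks are dense in the $C^1$ norm on compact sets \cite[Theorem 4.1]{Pink}. For ReLU, approximate $\theta$ in $C^1$ by a polynomial, write this as a combination of powers of linear forms, and replace each power by a fine piecewise linear interpolant.

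Finally, by (1) every function on a finite set is the restriction of an element of $\NN_1$. The errors at the prescribed points can thus be removed by adding small multiples of finitely many fixed networks.
\end{proof}

Replacing each $u_k$ of Theorem~\ref{thm:metric} by a nearby network gives a basis, but may destroy the rate. Indeed, the error committed at $u_k$ is fixed, while $h_n\to0$. We therefore approximate each $u_k$ infinitely often, and attach each new approximation to a very narrow bump. Lipschitz functions have very small coefficients on such bumps, which is what saves the rate.

\begin{theorem}\label{thm:compact}
Let $K$ be an infinite compact subset of a Banach space $X$. Let $(x_n)$ be a dense sequence of distinct points of $K$, with fill distances $h_n$, such that $x_1$ is not isolated in $K$. There are a rearrangement $(z_n)$ of $(x_n)$ and networks $g_n\in\NN_1$ forming an interpolation system such that, for every $T:K\to Y$ with modulus $\omega$,
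\begin{equation}\label{eq:compact}
\sup_{x\in K}\|T(x)-\I_nT(x)\|\le10^4\,\omega(h_{\lfloor n/3\rfloor})\qquad(n\ge3).
\end{equation}
In particular, $(g_n)$ is a Schauder basis of $C(K)$.
\end{theorem}

\begin{proof}
Rescaling the norm, we assume that $K$ has diameter at most $1$. All functions in this proof are restricted to $K$.

\emph{Step 1: bumps.} Since $x_1$ is not isolated, we can choose nodes $p_i\neq x_1$ such that the numbers $\gamma_i=\|p_i-x_1\|$ satisfy
\[
\gamma_i\le h_i,\qquad\gamma_{i+1}\le\gamma_i/4,\qquad2\gamma_i<\|x_l-x_1\|\quad(2\le l\le3i).
\]
By compactness there is a tuple $E$ of functionals in the unit ball of $\Lambda$ such that $\|E(x-p_i)\|_\infty>\gamma_i/3$ whenever $x\in K$ and $\|x-p_i\|\ge\gamma_i/2$. Take the function of $\|t\|_\infty$ that equals $1$ up to $\gamma_i/9$, vanishes from $2\gamma_i/9$ on, and is affine in between. Mollify it at a scale smaller than $\gamma_i/9$ to obtain $\theta$, and put $e_i(x)=\theta(E(x-p_i))$. Then $0\le e_i\le1$, $e_i(p_i)=1$, $\Lip e_i\le9/\gamma_i$, and
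\[
e_i(x)\ne0\quad\Longrightarrow\quad\gamma_i/2<\|x-x_1\|<3\gamma_i/2.
\]
So the $e_i$ have disjoint supports, and $e_i$ vanishes at $x_1,\ldots,x_{3i}$.

Let $x_1'=x_1,x_2',\ldots$ be the nodes other than the $p_i$, in their original order. At most $i-1$ of the points $p_l$ occur among $x_1,\ldots,x_{3i}$. Hence the sequence $(x_k')$ is infinite, and $e_i$ vanishes at $x_1',\ldots,x_{i+1}'$. Collapse the compact set $P=\{x_1,p_1,p_2,\ldots\}$ to a point, and give $K/P$ the metric
\[
\min\big(\|x-y\|,\ \dist(x,P)+\dist(y,P)\big).
\]
A function on $K$ that is constant on $P$ has the same Lipschitz constant on $K/P$. The sequence $(x_k')$ is dense in $K/P$, with fill distances at most $h_k$. Let $u_k$, $c_k$ and $S_k$ be given for it by Theorem~\ref{thm:metric}. For $k\ge2$, the function $u_k$ vanishes on $P$. Finally, for $f\in C(K)$ put
\[
\Pi f=\sum_i\big(f(p_i)-f(x_1)\big)e_i.
\]
This series converges uniformly in any order, all its subsums have norm at most $2\|f\|_\infty$, and $f-\Pi f$ is constant on $P$.

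\emph{Step 2: the order of the nodes.} Put $\delta_n=2^{-n-5}h_n$ and $\eta_n=\delta_1\cdots\delta_n$. Then
\begin{equation}\label{eq:eta}
\sum_n\delta_n\le\tfrac1{32},\qquad\eta_m\le\eta_m/\eta_n\le\delta_n/2\quad(m>n).
\end{equation}
Fix integers $2\le\kappa(t)\le t+1$, for $t\ge1$, taking each value $k\ge2$ infinitely often. We define pairs $(z_n,v_n)$ inductively, starting with $(z_1,v_1)=(x_1,1)$. For $t=1,2,\ldots$ we fill three positions.
\begin{itemize}
\item At $n=3t-1$ we put $(z_n,v_n)=(x_{t+1}',u_{t+1})$.
\item At $n=3t$ we put $(z_n,v_n)=(p_i,e_i)$ for the least unused $i$, and we set $b_n=0$.
\item The position $n=3t+1$ is said to \emph{serve} $k=\kappa(t)$. We first choose $b_n\in\NN_1$ that agrees with $u_k$ at $z_1,\ldots,z_{n-1}$ and satisfies $\|b_n-u_k\|_\infty\le\eta_n\delta_n/2$. We then put $(z_n,v_n)=(p_i,e_i)$, where $i$ is unused and so large that $\gamma_i\|b_n\|_{BL}\le\eta_n\delta_n/2$.
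\end{itemize}
Let $\mathcal B$ be the set of positions $3t$ and $3t+1$, $t\geq1$. After position $3t$, all $i\le t$ have been used. Therefore $(z_n)$ is a rearrangement of $(x_n)$, and the indices $i$ used at positions $3t$ and $3t+1$ are at least $t$. By Step 1, $(z_n,v_n)$ is an interpolation system. Note also that every position serving $k$ comes after the position of $u_k$.

Merging the series for $\Pi f$ with the expansion of $f-\Pi f$ in the $u_k$, we obtain a uniformly convergent expansion $f=\sum\beta_n(f)v_n$ for every $f\in C(K)$. Here $\|\beta_n\|\le6$, and $\beta_n(f)=f(z_n)-f(x_1)$ for $n\in\mathcal B$. The partial sum operators $Q_n$ have norm at most $3+2=5$.

\emph{Step 3: the networks.} For $n\in\mathcal B$, Lemma~\ref{lem:net} gives $\hat v_n\in\NN_1$ that vanishes at $z_1,\ldots,z_{n-1}$ and satisfies $\|\hat v_n-v_n\|_{BL}\le\delta_n/2$. Put $q_n=\hat v_n+b_n/\eta_n$. By construction,
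\begin{equation}\label{eq:hidden}
\|z_n-x_1\|\,\|q_n-v_n\|_{BL}\le\delta_n\qquad(n\in\mathcal B).
\end{equation}
If $n$ serves $k$, then $\eta_nq_n$ agrees with $u_k$ at $z_1,\ldots,z_{n-1}$, and
\begin{equation}\label{eq:serve}
\|q_n-v_n-u_k/\eta_n\|_\infty\le\delta_n,\qquad\|\eta_nq_n-u_k\|_\infty\le2\eta_n.
\end{equation}
If $v_n=u_k$ with $k\geq2$, or if $n$ serves $k$, let $n'$ be the first position after $n$ that serves $k$. Define $g_1=1$ and
\[
g_n=\begin{cases}
\eta_{n'}q_{n'},&n=3t-1,\\
q_n,&n=3t,\\
q_n-(\eta_{n'}/\eta_n)\,q_{n'},&n=3t+1.
\end{cases}
\]
Then $g_n\in\NN_1$ and $g_n(z_l)=0$ for $l<n$. By \eqref{eq:eta} and \eqref{eq:serve}, we have $\|g_n-v_n\|_\infty\le2\delta_n$. In particular $g_n(z_n)\ne0$, so the functions $g_n/g_n(z_n)$ form an interpolation system. This is the system of the theorem. As the normalization does not affect $\I_n$, we continue with the $g_n$.

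The operator $Uf=f+\sum\beta_n(f)(g_n-v_n)$ on $C(K)$ satisfies $\|U-\mathrm{Id}\|\le12\sum\delta_n\le\frac12$ and $Uv_n=g_n$. Hence $(g_n)$ is a Schauder basis, and $\I_n=UQ_nU^{-1}$ has norm at most $15$. With $V_n=\operatorname{span}(g_1,\ldots,g_n)$, it follows that
\begin{equation}\label{eq:lebesgue}
\|f-\I_nf\|_\infty\le16\dist(f,V_n).
\end{equation}
Suppose that $u_k$, $k\geq2$, occurs among $v_1,\ldots,v_n$. Induction along the positions serving $k$ shows that $q_m\in V_n$ for all such positions $m$, up to and including the first one larger than $n$. Together with \eqref{eq:eta} and \eqref{eq:serve}, this gives
\begin{equation}\label{eq:span}
q_m\in V_n\quad(m\in\mathcal B,\ m\le n),\qquad\dist(u_k,V_n)\le\delta_n\quad(k\le n/3).
\end{equation}

\emph{Step 4: Lipschitz functions.} Let $n\ge3$ and $t=\lfloor n/3\rfloor$. We claim that
\begin{equation}\label{eq:jackson}
\dist(f,V_n)\le460\,h_t\Lip f.
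\end{equation}
Since $1\in V_n$, we may assume that $f(x_1)=0$ and $\Lip f=1$, so that $\|f\|_{BL}=1$. By \eqref{eq:hidden}, the operator $W\varphi=\sum_{m\in\mathcal B}\beta_m(\varphi)(q_m-v_m)$ has norm at most $\frac12$ on the Banach space of Lipschitz functions with the norm $\|\cdot\|_{BL}$. So $f=f_1+Wf_1$ for some $f_1$ with $\|f_1\|_{BL}\le2$. Setting $f_0=f_1-\Pi f_1$, we get
\[
f=f_0+\sum_{m\in\mathcal B}\beta_m(f_1)q_m.
\]
Each term of $\Pi f_1$ is $18$-Lipschitz, and at most two terms contribute at any pair of points. Thus $\Lip f_0\le38$ and $\|f_0\|_\infty\le6$. By Theorem~\ref{thm:metric}, $\|f_0-S_tf_0\|_\infty\le456h_t$. Since $|c_k(f_0)|\le12$, \eqref{eq:span} gives $\dist(S_tf_0,V_n)\le12t\delta_n\le h_t$.

The terms $\beta_m(f_1)q_m$ with $m\le n$ lie in $V_n$. For $m>n$ in $\mathcal B$ we have $z_m=p_i$ with $i>t$, so $|\beta_m(f_1)|\le2\gamma_i\le2h_t$. Using the disjoint supports and \eqref{eq:hidden},
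\[
\Big\|\sum_{m\in\mathcal B,\,m>n}\beta_m(f_1)q_m\Big\|_\infty\le2h_t+2\sum_{m>n}\delta_m\le3h_t.
\]
Adding the three bounds proves \eqref{eq:jackson}.

\emph{Step 5: general operators.} Let $f\in C(K)$ have modulus $\omega$, and put $h=h_t$. By concavity, $\omega(s)\le\omega(h)(1+s/h)$. Hence the function
\[
x\longmapsto\min_{y\in K}\big(f(y)+\omega(h)\|x-y\|/h\big)
\]
is within $\omega(h)$ of $f$, and its Lipschitz constant is at most $\omega(h)/h$. By \eqref{eq:lebesgue} and \eqref{eq:jackson}, $\|f-\I_nf\|_\infty\le16\cdot461\,\omega(h)\le10^4\omega(h)$. Finally, $y^*\circ\I_nT=\I_n(y^*\circ T)$ for $y^*\in Y^*$. Taking the supremum over $\|y^*\|\le1$ gives \eqref{eq:compact}.
\end{proof}

\begin{corollary}\label{cor:source}
The approximation \eqref{eq:source} can be achieved with a bounded linear projection and a network with one hidden layer. The projection and the hidden layer can be taken from one sequence that depends only on $K$, and the output weights are linear combinations of finitely many values of $T$.
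\end{corollary}

\begin{proof}
We may assume $X\neq\{0\}$ and enlarge $K$ so that it is infinite. Let $\lambda_1,\ldots,\lambda_r$ be a basis of the span of the functionals occurring in $g_1,\ldots,g_n$. Choose $\xi_l\in X$ with $\lambda_i(\xi_l)=\delta_{il}$, and put $Px=\sum_l\lambda_l(x)\xi_l$. Then $\I_nT$ is a network with one hidden layer in the coordinates of $Px$, with values in the span of $T(z_1),\ldots,T(z_n)$. By \eqref{eq:compact}, its error is less than $\epsilon$ for large $n$.
\end{proof}

\section{Neural Projections on Separable Banach Spaces}\label{sec:global}

In this section $X\ne\{0\}$ is separable. Let $\NN_2$ be the span of the functions $\ReLU\circ s$ with $s\in\NN_1$. These are networks with two hidden layers, and $\NN_1\subset\NN_2$. Two new difficulties arise on the whole space. A network is constant along a subspace of finite codimension, so it cannot be localized in norm. Moreover, a continuous operator may be unbounded on a ball, so its coefficients obey no a priori bound.

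We first treat operators that are constant on a given compact set. By separability, we can fix a sequence $(\lambda_l)$ in the unit ball of $\Lambda$ such that the seminorms $|x|_m=\max_{l\le m}|\lambda_l(x)|$ increase to $\|x\|$ for all $x$.

\begin{theorem}\label{thm:global}
Let $K\subset X$ be compact, let $x_1\in K$, and let $(x_n)_{n\ge2}$ be any dense sequence of distinct points of $X\setminus K$. There is an interpolation system $(x_n,\varphi_n)$ with $\varphi_1=1$ and the following properties. For $n\ge2$, the function $\varphi_n$ vanishes on $K$ and has the form $\ReLU\circ s_n$ with $s_n\in\NN_1$. For every continuous $T:X\to Y$ that is constant on $K$, the partial sums converge to $T$ uniformly on every compact subset of $X$.
\end{theorem}

\begin{proof}
\emph{Step 1: the levels.} Let $A=X/K$ with the metric
\[
\varrho(x,y)=\min\big(1,\ \|x-y\|,\ \dist(x,K)+\dist(y,K)\big).
\]
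The nodes are distinct and dense in $A$. Since $K$ is compact, continuous maps on $A$ are the same as continuous maps on $X$ that are constant on $K$. Define pseudometrics $\varrho_m$ on $A$ by the same formula, with $|\cdot|_m$ replacing the norm everywhere. By Dini's theorem, $|\cdot|_m\to\|\cdot\|$ uniformly on each set $x-K$, so $\varrho_m$ increases pointwise to $\varrho$. Put
\[
F(x)=\sum_{i\geq1}2^{-i}\varrho(x,x_i),\qquad F_m(x)=\sum_{i\geq1}2^{-i}\varrho_m(x,x_i).
\]
Then $0\le F\le1$, and $F_m$ increases pointwise to $F$.

Start with $r_0=1$, $N_0=1$, $m_0=0$ and $d_0=0$. Given $N_j$, choose $m_{j+1}>m_j$ such that $F_{m_{j+1}}\ge F-r_j$ on $D_j$. Let $d_{j+1}(x,y)$ be the maximum of $|f(x)-f(y)|$ over the functions $f=F_m$ and $f=\varrho_m(\cdot,x_i)$ with $i,m\le m_{j+1}$. Together with $F$, these are finitely many bounded functions. Hence there is $N_{j+1}>N_j$ such that every node $x$ has some $a\in D_{j+1}$ with $d_{j+1}(x,a)\le r_{j+1}$ and $|F(x)-F(a)|\le r_{j+1}$.

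This gives condition (1) of Hypothesis~\ref{hyp:levels}. Condition (3) holds because $\varrho_m\to\varrho$. Condition (2) holds because, for $a\in D_j$,
\[
F(a)\le F_{m_{j+1}}(a)+r_j\le F(x)+d_{j+1}(x,a)+r_j.
\]
Let $u_n$, $c_n$, $S_n$ and $\psi_{n,i}$ be given by Lemma~\ref{lem:parents}. Since $d_j(x,y)\le|x-y|_{m_j}$ for $j\geq1$, each $u_n$ is $\Lambda$-uniformly continuous on $X$ by part (iii) of the lemma.

\emph{Step 2: localization.} We claim that
\begin{equation}\label{eq:local}
\xi_p\to\xi,\quad n_p\to\infty,\quad\psi_{n_p,i_p}(\xi_p)>0\quad\Longrightarrow\quad\varrho(x_{i_p},\xi)\to0.
\end{equation}
By Lemma~\ref{lem:parents}(ii), $\varrho_m(x_{i_p},x_i)\to\varrho_m(\xi,x_i)$ for all $i$ and $m$, and $\limsup_pF(x_{i_p})\le F(\xi)$. The first fact gives $\liminf_p\varrho(x_{i_p},x_i)\ge\varrho(\xi,x_i)$ for all $i$. Now fix $i$ and apply Fatou's lemma to the other terms of the series defining $F$. The second fact then gives $\limsup_p\varrho(x_{i_p},x_i)\le\varrho(\xi,x_i)$. Thus $\limsup_p\varrho(x_{i_p},\xi)\le2\varrho(\xi,x_i)$ for every $i$, and \eqref{eq:local} follows by density.

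As a consequence, $S_nT\to T$ uniformly on compact subsets of $X$ for every continuous $T$ that is constant on $K$. Otherwise there would be $\epsilon>0$, $n_p\to\infty$ and $\xi_p\to\xi$ with $\|S_{n_p}T(\xi_p)-T(\xi_p)\|\ge\epsilon$. By convexity, $\|T(x_{i_p})-T(\xi_p)\|\ge\epsilon$ for some $i_p$ with $\psi_{n_p,i_p}(\xi_p)>0$, contradicting \eqref{eq:local}.

\emph{Step 3: the networks.} Let $B_n$ be the smallest closed ball centered at $0$ that has radius at least $n$ and contains $K\cup\{x_1,\ldots,x_n\}$. Put $\varphi_1=1$ and $M_1=1$. Given nonnegative $\varphi_1,\ldots,\varphi_{n-1}$, put
\[
M_n=1+\sum_{k<n}\varphi_k(x_n)M_k,\qquad\eta=2^{-n-2}/M_n.
\]
By Lemma~\ref{lem:net} there is $s\in\NN_1$ with $|s-u_n|\le\eta$ on $B_n$. On $B_n$, the function $\varphi=\ReLU(s-\eta)$ satisfies $u_n-2\eta\le\varphi\le u_n$. In particular $1-2\eta\le\varphi(x_n)\le1$. So $\varphi_n=\varphi/\varphi(x_n)$ has the required form, and on $B_n$
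\begin{equation}\label{eq:below}
|\varphi_n-u_n|\le4\eta=2^{-n}/M_n,\qquad\varphi_n=0\ \text{ wherever }u_n=0.
\end{equation}
Hence $(x_n,\varphi_n)$ is an interpolation system, and $\varphi_n$ vanishes on $K$ for $n\ge2$.

\emph{Step 4: convergence.} Let $T$ be as in the statement, with coefficients $y_n$ in this system. Let $L\subset X$ be compact, and let $\Gamma_0$ be the set of $n$ such that $u_n$ is not identically zero on $L$. By \eqref{eq:local} with $i_p=n_p$, every sequence of distinct nodes with indices in $\Gamma_0$ has a subsequence converging to a point of $K\cup L$. So $\{x_n:n\in\Gamma_0\}$ is relatively compact. Choose an integer $m\ge1$ that bounds the norm on this set and on $L$, and put $\Gamma=\Gamma_0\cup\{1,\ldots,m\}$. Then $R=\sup_{n\in\Gamma}\|T(x_n)\|$ is finite.

Let $k\notin\Gamma$. We claim that $u_k$ and $\varphi_k$ vanish on $L\cup\{x_n:n\in\Gamma\}$. This set lies in $B_k$, so by \eqref{eq:below} it suffices to consider $u_k$. It vanishes on $L$, and at $x_n$ for $n<k$. If $n>k$ and $n\in\Gamma$, then $n\in\Gamma_0$, so $u_n(\xi)>0$ for some $\xi\in L$. By Lemma~\ref{lem:parents}(i),
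\[
0=u_k(\xi)=S_nu_k(\xi)\ge u_n(\xi)\,u_k(x_n)\geq0,
\]
which proves the claim.

For $n\in\Gamma$, the recursion for $y_n$ therefore involves only indices in $\Gamma$, and induction gives $\|y_n\|\le M_nR$. Consider the series
\[
H=\sum_n(\varphi_n-u_n)y_n.
\]
On $L$, its terms with $n\notin\Gamma$ vanish, and its other terms with $n>m$ are bounded by $2^{-n}R$. So it converges uniformly on every compact set. Its sum is sequentially continuous, hence continuous, and it vanishes on $K$.

At each node the series are finite, and $(T-H)(x_i)=\sum_{n\le i}u_n(x_i)y_n$. Thus $y_n=c_n(T-H)$ for all $n$. By Step 2, $\sum u_ny_n$ converges to $T-H$ uniformly on compact sets. Adding the series for $H$ completes the proof.
\end{proof}

\begin{remark}
For $K=\{x_1\}$, Theorem~\ref{thm:global} applies to all continuous operators. Thus every dense sequence of distinct points of $X$, in its given order, is the sequence of nodes of a basis of networks. For instance, independent samples from an atomless probability measure of full support will do almost surely.
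\end{remark}

We can now combine the two constructions.

\begin{theorem}\label{thm:main}
Let $X$ be a separable Banach space and let $K\subset X$ be an infinite compact set. There is an interpolation system $(w_n,G_n)$ on $X$, with $G_n\in\NN_2$, such that the following hold for every Banach space $Y$ and every continuous $T:X\to Y$.
\begin{enumerate}
\item There is a unique sequence $(y_n)$ in $Y$ such that $T=\sum G_ny_n$ uniformly on every compact subset of $X$. It is given by \eqref{eq:intro}.
\item If $T|_K$ has modulus $\omega$, then for all $n\ge6$
\[
\sup_{x\in K}\|T(x)-\I_nT(x)\|\le2\cdot10^4\,\omega\big(\varepsilon_{\lfloor n/6\rfloor}(K)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(z_n,g_n)$ be given by Theorem~\ref{thm:compact} for a farthest point sequence that starts at a nonisolated point of $K$. Let $(x_n,\varphi_n)$ and $B_n$ be as in Theorem~\ref{thm:global} and its proof.

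The map $x\mapsto(\arctan\lambda_l(x))_l$ is a continuous injection of $X$ into the compact metrizable space $Z=[-\pi/2,\pi/2]^{\mathbb N}$. It identifies $K$ with a closed subset of $Z$, and continuous functions on $Z$ are $\Lambda$-uniformly continuous on $X$. Dugundji's construction \cite{Dug} gives a locally finite partition of unity $(\theta_\alpha)$ on $Z\setminus K$ and points $a_\alpha\in K$ such that every $f\in C(K)$ is extended continuously to $Z$ by
\[
\mathcal Ef=\sum_\alpha\theta_\alpha f(a_\alpha)\qquad\text{on }Z\setminus K.
\]
The only requirement on $a_\alpha$ is that $d_Z(\zeta_\alpha,a_\alpha)<2\,d_Z(\zeta_\alpha,K)$ for a given point $\zeta_\alpha\notin K$. We may therefore take each $a_\alpha$ among the $z_n$. Consequently there are integers $1\le n_2<n_3<\cdots$ such that $\mathcal Ef(x_i)$ depends only on $f(z_1),\ldots,f(z_{n_i})$. In particular, $\mathcal Eg_n(x_i)=0$ when $n>n_i$.

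We claim that there are $\hat g_n\in\NN_2$ such that
\begin{equation}\label{eq:extend}
\hat g_n=g_n\text{ on }K,\quad|\hat g_n-\mathcal Eg_n|\le2^{-n}\text{ on }B_n,\quad\hat g_n(x_i)=0\text{ if }n_i<n.
\end{equation}
Given $\eta>0$, Lemma~\ref{lem:net} provides $s\in\NN_1$ within $\eta$ of $\mathcal Eg_n-g_n$ on $B_n$. Then $|s|\le\eta$ on $K$. So the network
\[
g=g_n+\ReLU(s-\eta)-\ReLU(-s-\eta)
\]
equals $g_n$ on $K$ and is within $2\eta$ of $\mathcal Eg_n$ on $B_n$. The nodes $x_i$ with $n_i<n$, if any, are $x_2,\ldots,x_r$ for some $r\le n$, and $|g|\le2\eta$ there. Subtract from $g$ the combination of $\varphi_2,\ldots,\varphi_r$ that agrees with it at these nodes. This correction vanishes on $K$ and is $O(\eta)$ on $B_n$. For small $\eta$ we obtain \eqref{eq:extend}.

Let $(w_n,G_n)$ be the sequence of pairs $(z_n,\hat g_n)$, with $(x_i,\varphi_i)$ inserted immediately after $(z_{n_i},\hat g_{n_i})$ for each $i\ge2$. It is an interpolation system, by \eqref{eq:extend} and because these $\varphi_i$ vanish on $K$.

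Write $T|_K=\sum g_ny_n'$. The $y_n'$ are bounded, since the series converges uniformly and $g_n(z_n)=1$. As $\mathcal E$ acts by convex combinations, $\sum(\mathcal Eg_n)y_n'$ converges uniformly on $X$. By \eqref{eq:extend}, $T_1=\sum\hat g_ny_n'$ converges uniformly on bounded sets, and it equals $T$ on $K$. By Theorem~\ref{thm:global}, $T-T_1$ has an expansion in the $\varphi_i$, $i\ge2$, that converges uniformly on compact sets. Merging the two series proves (1).

Among the first $n$ functions $G_k$, at least $n/2$ are of the form $\hat g_l$, and the others vanish on $K$. So (2) follows from \eqref{eq:compact}, Remark~\ref{rem:greedy} and the inequality $\omega(2t)\le2\omega(t)$.
\end{proof}

\section{Optimality of the Approximations}\label{sec:optimal}

The lower bounds for the rate are standard arguments from the theory of widths and optimal recovery. We include them for completeness.

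\begin{proposition}\label{prop:lower}
Let $K\subset X$ be infinite and compact, let $\omega$ be a modulus, and put $\Delta=\frac12\omega(\varepsilon_n(K))$.
\begin{enumerate}
\item For every subspace $V\subset C(K)$ of dimension at most $n$, some $f:X\to\R$ with modulus $\omega$ satisfies $\dist(f|_K,V)\ge\Delta$.
\item Every rule, linear or not, that approximates functions from their values at $n$ given points of $X$ has uniform error at least $\Delta$ on $K$ for some $f:X\to\R$ with modulus $\omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
By subadditivity, $\omega(\dist(\cdot,M))$ has modulus $\omega$ for every nonempty set $M$. For (1), Remark~\ref{rem:greedy} gives points $x_1,\ldots,x_{n+1}\in K$ at mutual distances at least $\varepsilon_n(K)$. Choose $\alpha_i$ with $\sum|\alpha_i|=1$ and $\sum\alpha_iv(x_i)=0$ for all $v\in V$. After a change of sign, $M=\{x_i:\alpha_i<0\}$ is nonempty. The function $f=\min(\omega(\dist(\cdot,M)),2\Delta)-\Delta$ satisfies $\sum\alpha_if(x_i)=\Delta$, which proves (1).

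For (2), let $M$ be the set of sample points. Some point of $K$ is at distance at least $\varepsilon_n(K)/2$ from $M$. The two functions $\pm\omega(\dist(\cdot,M))$ give the same data, and by concavity they differ by at least $2\Delta$ at that point.
\end{proof}

Next we show that $\NN_2$ cannot be replaced by $\NN_1$ in Theorem~\ref{thm:main}. A \emph{ridge sum} is a finite sum $\sum\theta_i\circ\lambda_i$ with $\lambda_i\in X^*$ and $\theta_i:\R\to\R$ continuous. This covers all networks with one hidden layer, even with a different continuous activation in each neuron. The next lemma uses the usual differencing argument for ridge functions; see \cite{Ridge}.

\begin{lemma}\label{lem:ridge}
A ridge sum that vanishes on a nonempty connected open set $O\subset X$ vanishes on the convex hull of $O$.
\end{lemma}

\begin{proof}
After merging terms, we may write the sum as $f=\sum_{i=1}^r\theta_i\circ\lambda_i$ with the $\lambda_i$ nonzero and pairwise nonproportional. Fix $i$. For $l\ne i$, choose $v_l$ with $\lambda_l(v_l)=0$ and $\lambda_i(v_l)=1$. Taking successive differences of $f$ with increments $sv_l$ removes all terms except the $i$-th. So near every point of the open interval $\lambda_i(O)$, the differences of $\theta_i$ of order $r-1$ and small step $s$ vanish. By mollification, $\theta_i$ is locally a polynomial, and hence it is a polynomial on $\lambda_i(O)$.

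Thus $f$ is a polynomial in $\lambda_1,\ldots,\lambda_r$ on the convex set $\bigcap_i\lambda_i^{-1}(\lambda_i(O))$, which contains $O$. Restricting $f$ to segments that start in $O$ shows that it vanishes on this set.
\end{proof}

\begin{theorem}\label{thm:shallow}
Let $X$ be an infinite dimensional Banach space, and give $C(X)$ the topology of uniform convergence on compact sets. There is no sequence of continuous linear maps $Q_n:C(X)\to C(X)$, taking values in the ridge sums, such that $Q_nf\to f$ for all $f\in C(X)$. In particular, $C(X)$ has no Schauder basis of networks with one hidden layer.
\end{theorem}

\begin{proof}
Suppose that such maps exist. By the theorem of Nachbin and Shirota \cite{Nac,Shi}, $C(X)$ is barrelled if every closed subset of $X$ on which all continuous functions are bounded is compact. This holds in metric spaces. For compact $L\subset X$, the set of $f$ such that $|Q_nf|\le1$ on $L$ for all $n$ is a barrel, hence a neighborhood of zero. By homogeneity, there is therefore a compact set $L'$ such that
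\begin{equation}\label{eq:barrel}
f=0\text{ on }L'\quad\Longrightarrow\quad Q_nf=0\text{ on }L\text{ for all }n.
\end{equation}

We claim that for every compact $L$ and $\epsilon>0$ there are $\delta\in(0,1]$ and a finite set $M$ with the following property. If $\dist(y,M)\ge3\epsilon$ and $f$ vanishes outside $B(y,\epsilon)$, then every $Q_nf$ vanishes on $L+B(0,\delta)$.

If the claim fails, we can choose inductively points $y_k$ at mutual distances at least $3\epsilon$, functions $f_k$ vanishing outside $B(y_k,\epsilon)$, indices $n_k$, and points $\xi_k$ with $\dist(\xi_k,L)<1/k$, such that $Q_{n_k}f_k(\xi_k)\ne0$. Apply \eqref{eq:barrel} to the compact set $L\cup\{\xi_k:k\ge1\}$. The resulting compact set meets every ball $B(y_k,\epsilon)$, so it contains an infinite $\epsilon$-separated sequence. This is impossible, and the claim follows.

Apply the claim to $L=\{0\}$ and $\epsilon=1$ to obtain $\delta_0$ and $M_0$, and fix $w$ with $\dist(w,M_0)\ge4$. Apply it again to the segment $L=[0,2w]$ and $\epsilon=\delta_0/36$ to obtain $\delta_1$ and $M_1$. By Riesz's lemma, the closed ball of radius $\delta_0/3$ contains an infinite $6\epsilon$-separated set. Hence there is $v$ with $\|v\|\le\delta_0/3$ and $\dist(w+v,M_1)\ge3\epsilon$. We also have $\dist(w+v,M_0)\ge3$.

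Let $f(x)=\max(\epsilon-\|x-w-v\|,0)$. Every $Q_nf$ vanishes on the connected open set
\[
B(0,\delta_0)\cup\big([0,2w]+B(0,\delta_1)\big),
\]
which contains $2v$ and $2w$. By Lemma~\ref{lem:ridge}, $Q_nf(w+v)=0$ for all $n$. This contradicts $f(w+v)=\epsilon$.
\end{proof}

It remains to discuss the assumptions on $X$ and $\Lambda$. Separability is necessary in Theorem~\ref{thm:main}, because the coefficients of the identity of $X$ span a dense subspace. A linear subspace $\Lambda\subset X^*$ is called \emph{norming} if $|x|_\Lambda=\sup\{\lambda(x):\lambda\in\Lambda,\ \|\lambda\|\le1\}$ is an equivalent norm. The Baire category argument below is known from the theory of regularizable inverse operators \cite{VPP}.

\begin{proposition}\label{prop:norming}
Let $X\neq\{0\}$ be separable and let $\Lambda\subset X^*$ be any linear subspace. Networks with measurements in $\Lambda$ satisfying part (1) of Theorem~\ref{thm:main} exist if and only if $\Lambda$ is norming.
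\end{proposition}

\begin{proof}
If $\Lambda$ is norming, Hypothesis~\ref{hyp:net} holds for the norm $|\cdot|_\Lambda$, and Theorem~\ref{thm:main} applies. Conversely, let $f_n$ be the partial sums of the expansion of $x\mapsto\|x\|$. The sets $C_N=\{x:|f_n(x)|\le1\text{ for all }n\ge N\}$ are closed in the weak topology defined by $\Lambda$. They lie in the closed unit ball $B_X$ and cover its interior. By Baire's theorem, some $C_N$ contains a ball $x_0+\delta B_X$. By the Hahn-Banach theorem, the closure of $B_X$ in this weak topology is $\{x:|x|_\Lambda\le1\}$. Hence $x_0+\delta x\in B_X$ whenever $|x|_\Lambda\le1$, which gives $\|x\|\le(2/\delta)|x|_\Lambda$ for all $x$.
\end{proof}

\section{Learning on Banach Spaces of Functions}\label{sec:Lp}

Let $\mu$ be a nonzero finite Borel measure on a compact set $S\subset\R^d$, let $1<p<\infty$ and $\frac1p+\frac1q=1$, and let $\rho\in L^q_\mu(S)$. The models of \cite[Theorem 3.2]{Zap} read an input $f\in L^p_\mu(S)$ through weighted polynomial moments. That theorem assumes that the projections on the polynomials orthogonal with respect to $\rho$ are uniformly bounded. Our results need neither orthogonality nor this bound.

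\begin{corollary}
Let $X=L^p_\mu(S)$, and let $\Lambda$ consist of the functionals $f\mapsto\int f\pi\rho\,d\mu$, where $\pi$ is a polynomial. If $\rho\ne0$ almost everywhere, then Theorems~\ref{thm:compact}, \ref{thm:global} and \ref{thm:main} hold with these measurements. Otherwise, models based on them are not universal even on sets of two points.
\end{corollary}

\begin{proof}
If $f$ is annihilated by $\Lambda$, then the finite signed measure $f\rho\,d\mu$ is zero by the Stone-Weierstrass theorem. When $\rho\ne0$ almost everywhere, this gives $f=0$. By reflexivity, $\Lambda$ is then norm dense in $X^*$, so it satisfies Hypothesis~\ref{hyp:net}. If $\{\rho=0\}$ has positive measure, $\Lambda$ does not distinguish its indicator function from $0$.
\end{proof}

\section{Conclusions and Future Perspectives}\label{sec:future}

The universal approximation theorem of \cite{Zap} finds a model for each operator, compact set and accuracy. On a separable Banach space, Theorem~\ref{thm:main} replaces these models by the truncations of one infinite network with fixed hidden layers. The operator enters only through the output weights, which are computed from samples by a triangular recursion. The truncations converge on all compact sets, and they do so at the optimal rate on a prescribed one. Two hidden layers are exactly what such an expansion requires in infinite dimension.

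Three questions remain. First, our proofs do not bound the width of the first hidden layer, and it would be useful to know how small it can be for Sobolev balls. Second, the hidden weights depend on the whole sequence of nodes. The values of the operator may arrive one at a time, but the construction needs the sampling locations in advance, and we do not know whether this can be avoided at the same rate. Third, we have not optimized the constants. The bound $\omega(12h_n)$ of Theorem~\ref{thm:metric} suggests that those for networks can be reduced considerably.

\end{document}
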